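# WHY FIXMATCH CAN CYCLE AND PSEUDO-LABELING CANNOT: A DICHOTOMY FOR CONFIDENCE-WEIGHTED CONSISTENCY TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FixMatch selects unlabeled samples by their confidence on one view and trains on another. Existing theory gives conditions under which this helps, but leaves open whether the procedure minimizes any objective or settles at all. We resolve this question for linear classifiers with random feature masking, over a class of rules that includes Pseudo-Labeling, FixMatch, UDA, and SoftMatch with fixed parameters. Every rule is of one of two kinds. If it uses no masking, or weights all samples equally, training is a gradient flow on every dataset. Otherwise it is universal: suitable data make the weights follow any prescribed continuous vector field to any accuracy. For FixMatch, universality needs only three additional features and one label per class. It holds on linearly separable data, from zero initialization, and with every selected pseudo-label correct. In particular, FixMatch's error can alternate forever between zero and nearly one on a task where Pseudo-Labeling never errs. Finally, deciding which of the two methods eventually has lower error is PSPACE-hard.

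## 1 INTRODUCTION

Semi-supervised learning (SSL) methods turn a model's predictions into training targets. Pseudo-Labeling fits confident predictions on the inputs that produced them (Lee, 2013). FixMatch fits them on strongly augmented inputs (Sohn et al., 2020). UDA and SoftMatch share this design, with different targets or confidence weights (Xie et al., 2020; Chen et al., 2023).

Anonymous (2026) attribute the difference between FixMatch and Pseudo-Labeling to feedback: selected samples change shared features, and those features change the next selection. In a five-pathway network, they certify an advantage for FixMatch during a finite time interval. Their experiments also show behavior that this result does not cover. One FixMatch run falls from 86.52% to 36.95% accuracy. Another replaces 6,635 of its 28,044 selected samples within eight late epochs. These observations raise three questions. Does the feedback settle? Does deterioration require wrong pseudo-labels? Can sufficient conditions for an advantage be completed to a usable criterion?

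The usual training loss does not answer them, because selection is held fixed during differentiation. Our starting observation is geometric. Under Pseudo-Labeling, admitting a sample adds an update perpendicular to that sample's selection boundary. Masking gives each feature a different residual and tilts this update. One sample can then promote a second, while the second expels the first. We show that such interactions generate every continuous vector field.

We make three contributions.

First, we classify the confidence-weighted rules. Confidence weighting alone has an objective, and so does masking alone. Any nonconstant weighting combined with any amount of masking is universal.

Second, we show that FixMatch is universal on very easy data, without selecting a single wrong pseudo-label. Repeated loss of almost all test accuracy therefore does not require confirmation bias.

Finally, we prove that the eventual comparison with Pseudo-Labeling is PSPACE-hard. Unless NP = PSPACE, no system of short, efficiently checkable certificates covers all cases in which FixMatch wins.

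## 2 RELATED WORKS

**Guarantees for Self-Training.** Wei et al. (2021) study minimizers of consistency objectives under expansion. Frei et al. (2022) analyze same-view training on mixture models. Li et al. (2025) prove that FixMatch learns features missed by supervised training on multi-view data. Dash has a convergence guarantee, but its analysis sets the two augmentations aside (Xu et al., 2021). We adopt the comparison of Anonymous (2026), including their identity weak view and independent retention of semantic features. We determine what these updates can do as the data vary.

**Learning Without an Objective.** The closest negative result is by Ponce et al. (2025), who prove that stop-gradient updates in non-contrastive self-supervised learning are generically not gradient fields. This alone does not preclude convergence, and the equilibria in their linear setting are generically stable. Rusak et al. (2022) and Wang & Wibisono (2023) identify collapse and suboptimality in self-training. Counterexamples to convergence are known for temporal-difference learning (Baird, 1995) and Adam (Reddi et al., 2018). We know of no earlier proof of cycling, universality, or hardness for FixMatch.

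**Universal Dynamics.** Our question is modeled on universality results for competing species (Smale, 1976) and matrix games (Andrade et al., 2021). Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent on a designed sequence of examples. Here updates are full-batch, and freezing the selection leaves a convex problem. Our density proof borrows the duality argument of Cybenko (1989) and the differentiation argument of Leshno et al. (1993). The new difficulties are that sample masses must be positive and that one input determines both the gate and the update.

## 3 A THEORY OF SELECTION FEEDBACK IN CONSISTENCY TRAINING

### 3.1 A COMMON FORM FOR THE TRAINING RULES

Labels are $\pm1$, the logit is $f=w\cdot x$, and the pseudo-label is $\tilde y=\operatorname{sign}f$, with ties assigned $+1$. Write

$$\sigma(y)=\frac1{1+e^{-y}},\qquad r(y)=\sigma(-y),\qquad \ell(y)=\log(1+e^{-y}).$$

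The weak view is $x$. The training view is $x^s=m\odot x$, with logit $f^s=w\cdot x^s$. The entries of $m$ are independent Bernoulli variables with mean $p\in(0,1]$, and $q=1-p$.

A *rule* specifies $p$, a sample weight $a(|f|)\in[0,1]$, and a target probability $\varphi(|f|)\in[1/2,1]$ for class $\tilde y$. We assume that $a$ and $\varphi$ are right-continuous, have finitely many discontinuities, and have limits $a(\infty)>0$ and $\varphi(\infty)>1/2$. For a confidence threshold $\tau\in(1/2,1)$, put $\kappa=\log[\tau/(1-\tau)]$.

| Rule | Retention | Weight | Target |
|---|---|---|---|
| Pseudo-Labeling | $p=1$ | indicator of $[\kappa,\infty)$ | $1$ |
| FixMatch | $p<1$ | indicator of $[\kappa,\infty)$ | $1$ |
| UDA | $p<1$ | indicator of $[\kappa,\infty)$ | sharpened prediction |
| SoftMatch, fixed parameters | $p<1$ | truncated Gaussian in the confidence | $1$ |

Extend $a$ evenly, and define $h(f)=\tilde y\,a(f)(\varphi(|f|)-1/2)$ and $A(y)=\log(2\cosh(y/2))$. With its weight and target held fixed, a sample's negative cross-entropy gradient is

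$$V_x(w)=p\,h(f)\,x-a(f)\,\mathbb E_m[A'(f^s)x^s]. \tag{1}$$

A *dataset* consists of a finite labeled set and a finitely supported unlabeled population. Error is measured on that population. Let $\mathcal L_\ell$ be the mean labeled logistic loss, and fix any $\lambda>0$. Training follows

$$\dot w=V(w):=-\nabla\mathcal L_\ell(w)+\lambda\,\mathbb E_xV_x(w). \tag{2}$$

An *$\eta$-trajectory* is an absolutely continuous path whose velocity, almost everywhere, is within $\eta$ of the convex hull of $\{V(w'):\|w'-w(t)\|\le\eta\}$. It *starts at the origin* if $\|w(0)\|\le\eta$. A *trajectory* satisfies these conditions for every $\eta>0$. Trajectories exist for all time because $V$ is bounded (Filippov, 1988). Our statements hold for all of them, however threshold ties are resolved.

This definition also covers stochastic gradient descent. Suppose its step sizes have infinite sum and a sufficiently small sum of squares. Subtract the accumulated martingale noise from the iterates and interpolate linearly. By Doob's inequality, with high probability the result is an $\eta$-trajectory that stays within $\eta$ of the iterates.

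### 3.2 EACH COMPONENT ALONE HAS AN OBJECTIVE

**Proposition 1 (Gradient rules).** *Suppose $p=1$ or $a$ is constant. For every dataset, there is a Lipschitz function $J$, bounded below, such that every trajectory satisfies*

$$\frac{d}{dt}J(w(t))=-\|\dot w(t)\|^2\quad\text{almost everywhere}.$$

*In particular, its path length up to time $t$ is $O(\sqrt t)$.*

This is the elementary half of the classification. The same-view case is the familiar link with entropy minimization (Lee, 2013). The constant-weight case uses the decomposition of dropout losses found in Wager et al. (2013). Appendix A gives both objectives.

### 3.3 TOGETHER THE COMPONENTS ARE UNIVERSAL

Split the weights as $w=(\theta,z)\in\mathbb R^{d_0}\times\mathbb R^n$. We call the first $d_0$ features *anchors*. Let $K=[-R,R]^n$, let $F:K\to\mathbb R^n$ be continuous, and let $0<\varepsilon<\min(1,R)$.

A dataset *$\varepsilon$-simulates $F$* if there are $T,\gamma,\eta>0$ with the following property. Every $\eta$-trajectory starting at the origin has $\|z(t)\|_\infty\le\varepsilon$ for $t\le T$, and

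$$\|\dot z(t)-\gamma F(z(t))\|_\infty\le\gamma\varepsilon \tag{3}$$

for almost every $t\ge T$, until $z$ leaves $K$. Thus the classifier's own weights follow $F$, after a warm-up and a constant change of speed. If $F$ points strictly inward on the boundary and $\varepsilon$ is small, (3) holds forever. A rule is *universal* if such a dataset exists for all $n,R,F,\varepsilon$.

**Theorem 2 (The dichotomy).** *A rule is universal if and only if $p<1$ and $a$ is nonconstant. Every other rule is a gradient flow on every dataset.*

Smoothing the threshold, softening the targets, or reducing the masking rate therefore cannot restore a general descent guarantee. Changing the quantity used for selection can. Let $L_x=\mathbb E_m\ell(\tilde yf^s)$, and select $x$ when $L_x\le c$, for some $c<\log2$. Since $L_x\ge\log 2$ at $f=0$, the resulting update is $-\nabla\min(L_x,c)$ away from the selection boundary. This is a view-averaged version of Dash's criterion.

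**Why the dichotomy holds.** Most of the training signal holds the anchors near a stable point. A small population of *control samples* then moves $z$. Their updates contain products of two functions. The gate contributes a function of the whole logit, whereas the loss contributes moments of the masked logit. For $p<1$, these products span a dense space of vector fields. The main step is to obtain both signs of every product using positive sample masses. Appendix B proves this, and Appendix C constructs the training runs.

### 3.4 UNIVERSALITY WITH CORRECT PSEUDO-LABELS

Call a dataset *acute* if $yy'\,x\cdot x'>0$ for every two samples $(x,y),(x',y')$. This is a strict form of orthogonal separability (Phuong & Lampert, 2021). On such data, the vector $yx$ from any one sample is a perfect classifier.

**Theorem 3 (FixMatch on acute data).** *Fix $p\in(0,1)$ and $\tau\in(1/2,1)$. For every $n,R,F,\varepsilon$, there is a class-balanced acute dataset in $\mathbb R^{n+3}$, with one labeled sample per class, such that:*

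1. *under FixMatch, it $\varepsilon$-simulates $F$;*
2. *every pseudo-label selected by FixMatch is correct, from initialization until $z$ leaves $K$;*
3. *every Pseudo-Labeling trajectory from the origin has zero error for all $t>0$.*

**Corollary 4 (Recurrent collapse).** *For every $\varepsilon>0$, there is such a dataset with five features on which FixMatch never selects a wrong pseudo-label, yet has error at least $1-\varepsilon$ for a long-run fraction at least $1/2-\varepsilon$ of training time. It has zero error for another fraction at least $1/2-\varepsilon$. This holds for all $\eta$-trajectories from the origin when $\eta$ is small enough.*

The simulation also extends to trainable features. Appendix C.4 transfers it to the two-layer ReLU network of Anonymous (2026), using a warm start as they do.

### 3.5 DECIDING WHICH METHOD WINS

**Theorem 5 (Hardness of the comparison).** *Fix $p\in(0,1)$, $\tau\in(1/2,1)$, and $\varepsilon\in(0,1/4)$. Consider linearly separable datasets with rational inputs and masses and one label per class. Start both methods at the origin. Suppose Pseudo-Labeling has constant error in $[1/2-\varepsilon,1/2]$ for $t>0$. It is PSPACE-hard to distinguish between the following cases:*

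1. *every FixMatch trajectory eventually has error zero forever;*
2. *every FixMatch trajectory eventually has error at least $1-\varepsilon$ forever.*

*This remains true when FixMatch selects only correct pseudo-labels.*

Theorem 3 gives no bound on the number of samples. The reduction in Appendix D avoids this difficulty by applying its construction only to a fixed list of fields in bounded dimension.

## 4 AN EXPLICIT SELECTION CYCLE

The mechanism is already visible with two features. Take $\tau=0.95$, $p=1/2$, and two positive unlabeled samples

$$x_1=\tfrac\kappa8(3,2),\qquad x_2=\tfrac\kappa2(-1,4),$$

with masses $3/4$ and $1/4$. Both lie on the threshold at $w^\circ=(2,1)$. Let $G_1,G_2$ be their mass-weighted FixMatch updates there. For the boundary normals $n_1=(3,2)$ and $n_2=(-1,4)$, define $\Gamma_{ij}=n_i\cdot G_j$. To two decimal places,

$$\Gamma=\frac\kappa{128}\begin{pmatrix}8.51&-10.31\\7.63&7.38\end{pmatrix}. \tag{4}$$

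Training on $x_1$ raises the confidence of $x_2$, whereas training on $x_2$ lowers the confidence of $x_1$. Under Pseudo-Labeling, both effects would have the sign of $x_1\cdot x_2$.

**Proposition 6 (A two-sample cycle).** *For every sufficiently small $\delta>0$, add weight decay $-\delta w$ to (2) and set $\lambda=\delta^2$. There is a labeled sample for which, from every initialization other than $w^\circ$, the selected set eventually repeats*

$$\varnothing\to\{x_1\}\to\{x_1,x_2\}\to\{x_2\}\to\varnothing$$

*forever, and the weights do not converge.*

Appendix E gives the proof. This cycle has amplitude of order $\delta$, whereas Theorem 3 permits any amplitude.

## 5 CONCLUSION

Confidence weighting and masking each preserve gradient structure, but their combination permits arbitrary dynamics. For FixMatch, neither separability nor perfect pseudo-label precision ensures stable learning. General guarantees must also restrict how selected samples affect one another through their strong views.

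These are worst-case results. The simulated dynamics are slow, and the samples whose predictions alternate in Corollary 4 are never selected. We do not show that this mechanism causes the declines observed on CIFAR. Adaptive thresholds and other augmentations remain to be classified.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain all proofs. No experiments were run. Appendix E gives the exact expressions behind (4).

## REFERENCES

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. Why weak-to-strong consistency regularization enables FixMatch to outperform Pseudo-Labeling: A feature-learning perspective. Submitted to ICLR 2027, 2026.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 1995.

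V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

H. Chen et al. SoftMatch: Addressing the quantity-quality trade-off in semi-supervised learning. *ICLR*, 2023.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

S. Frei, D. Zou, Z. Chen, and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. *ICML Workshop*, 2013.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

J. Li, J. Pan, V. Y. F. Tan, K.-C. Toh, and P. Zhou. Towards understanding why FixMatch generalizes better than supervised learning. *ICLR*, 2025.

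M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.

J. Ponce, B. Terver, M. Hebert, and M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028, 2025.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

E. Rusak et al. If your data distribution shifts, use self-learning. *TMLR*, 2022.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 1976.

K. Sohn et al. FixMatch: Simplifying semi-supervised learning with consistency and confidence. *NeurIPS*, 2020.

S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. *NeurIPS*, 2013.

J.-K. Wang and A. Wibisono. Towards understanding GD with hard and conjugate pseudo-labels for test-time adaptation. *ICLR*, 2023.

C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

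Q. Xie, Z. Dai, E. Hovy, M.-T. Luong, and Q. V. Le. Unsupervised data augmentation for consistency training. *NeurIPS*, 2020.

Y. Xu et al. Dash: Semi-supervised learning with dynamic thresholding. *ICML*, 2021.

## A OBJECTIVES FOR THE GRADIENT RULES

For $p=1$, take

$$J=\mathcal L_\ell+\lambda\mathbb E_x\int_0^f\big(a(y)A'(y)-h(y)\big)\,dy.$$

The integrand is odd and is at least $-r(y)$ for $y>0$. Hence $J\ge-\lambda\log2$. For $a\equiv a_0$, take

$$J=\mathcal L_\ell+\lambda\mathbb E_x\Big[a_0\mathbb E_mA(f^s)-p\int_0^fh(y)\,dy\Big].$$

This is nonnegative because $|h|\le a_0/2$ and $\mathbb E_mA(f^s)\ge\mathbb E_m|f^s|/2\ge p|f|/2$.

In both cases, $V=-\nabla J$ away from discontinuities. Each discontinuous term of $V$ is a scalar function of $w\cdot x$, multiplied by $x$. At almost every time when $w\cdot x$ equals a discontinuity, $\dot w\cdot x=0$. That term then contributes zero to both $\dot J$ and $\dot w\cdot\dot w$, whatever coefficient the trajectory uses. The chain rule for the remaining terms gives $\dot J=-\|\dot w\|^2$. Cauchy–Schwarz bounds the path length. This proves Proposition 1. ∎

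## B VECTOR FIELDS GENERATED BY UNLABELED SAMPLES

Throughout this appendix, $0<p<1$. Gradients are with respect to $z$, and closures are in the uniform norm on $C(K;\mathbb R^n)$.

### B.1 Mixtures at fixed anchor weights

Fix $\theta^*=\bar\theta\mathbf 1$ with $\bar\theta>0$. For a sample $x=(b/\bar\theta,u)$ and its mask $(m',m)$, write

$$s=\sum_i b_i,\qquad B=\sum_i m_i'b_i,\qquad M=\sum_i m_iu_iz_i.$$

The $z$-component of (1) is

$$U_{u,b}(z)=p\,h(s+u\cdot z)\,u-a(s+u\cdot z)\,\mathbb E[A'(B+M)\nabla M]. \tag{5}$$

A *mixture* is a field $\int\rho(y)U_{u,b+yb'}\,dy$, where $\sum_i b_i'\ne0$ and $\rho\ge0$ is bounded, piecewise continuous, and compactly supported. Mixtures are continuous in $z$ by dominated convergence.

### B.2 Moments of the masked logit

Let $\mu_l=\mathbb EM^l$. Define $\mathcal P_0=\{0\}$ and

$$\mathcal P_l=\operatorname{span}\{(u\cdot z)^j\nabla\mu_i:\ u\in\mathbb R^n,\ j\ge0,\ 1\le i\le l\}.$$

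Since $\nabla\mu_1=pu$, the space $\mathcal P_1$ is spanned by the fields $\psi(u\cdot z)u$ with polynomial $\psi$. Below, monotonicity and nonnegativity of $\psi$ refer to the interval $\{u\cdot z:z\in K\}$.

**Lemma 7.**

(a) *$\mathcal P_1$ contains the gradient of every polynomial.*

(b) *For odd $l\ge3$, $(u\cdot z)\nabla\mu_l\in\mathcal P_{l-1}$.*

(c) *$\bigcup_l\mathcal P_l$ is dense in $C(K;\mathbb R^n)$.*

(d) *A convex cone contains $\mathcal P_1$ if it contains $-z$ and all fields $\psi(u\cdot z)u$ with $\psi$ a nondecreasing polynomial.*

*Proof.* For a multi-index $k$ and a function $Q$, put

$$X_k[Q]=\sum_{i:k_i>0}Q(k_i)\,\partial_i(z^k)\,e_i.$$

The $i$th component of $e^{u\cdot z}\nabla\mathbb Ee^{\omega M}$ is

$$\omega p\,u_ie^{(1+\omega)u_iz_i}\prod_{j\ne i}\big(qe^{u_jz_j}+pe^{(1+\omega)u_jz_j}\big).$$

Set $1+\omega=e^t$ and $g(y)=pe^y/(q+pe^y)$. The coefficient of $u^k$ in this field is

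$$\frac{\omega}{k!\,(1+\omega)}\prod_j(q+pe^{tk_j})\;X_k[g(t\,\cdot)]. \tag{6}$$

By definition, the coefficients of $\omega,\dots,\omega^l$ in (6) lie in $\mathcal P_l$. The scalar prefactor is $\omega$ times an invertible power series. Dividing by it and substituting $\omega=e^t-1$ shows that

$$X_k[y\mapsto y^j]\in\mathcal P_{j+1}\qquad\text{for every }j\in\mathcal J:=\{j:g^{(j)}(0)\ne0\}. \tag{7}$$

Both $0$ and $1$ belong to $\mathcal J$. Taking $j=0$ proves (a).

We next show that $\mathcal J$ contains at least one of any two consecutive nonnegative integers. Write $g^{(j)}=P_j(g)$, so that $P_0(y)=y$ and $P_{j+1}=y(1-y)P_j'$. By Rolle's theorem and induction, $P_j$ has degree $j+1$ and has $j+1$ simple roots in $[0,1]$. Since $g(0)=p\in(0,1)$, the values $P_j(p)$ and $P_{j+1}(p)$ cannot both vanish.

Suppose $k$ has $d$ distinct nonzero entries. By Descartes' rule of signs, any $d$ distinct powers interpolate arbitrary values at these $d$ positive points. Thus (7) gives

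$$X_k[Q]\in\mathcal P_l\ \text{ for all }Q,\qquad\text{if }|\mathcal J\cap[0,l-1]|\ge d. \tag{8}$$

For (b), formula (6) expresses $(u\cdot z)\nabla\mu_l$ as a combination of fields $X_k[Q]$ with $|k|=l+1$. Such a $k$ satisfies $d(d+1)/2\le l+1$. For odd $l\ge3$, this forces $d\le(l+1)/2$. On the other hand,

$$|\mathcal J\cap[0,l-2]|\ge2+(l-3)/2=(l+1)/2.$$

Now apply (8).

For (c), take $k=3k'+e_i$. Only the $i$th entry is congruent to $1$ modulo $3$. Choosing $Q$ as the indicator of that entry shows that $z^{3k'}e_i$ belongs to some $\mathcal P_l$. Polynomials in $z_1^3,\dots,z_n^3$ are dense by the Stone–Weierstrass theorem.

For (d), extend a unit vector $u$ to an orthonormal basis $u,v_2,\dots,v_n$. The cone contains

$$-(u\cdot z)u=-z+\sum_{i\ge2}(v_i\cdot z)v_i.$$

Every polynomial becomes nondecreasing on a bounded interval after adding a sufficiently large multiple of the identity. This proves (d). ∎

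### B.3 An arbitrary nonconstant confidence weight

**Lemma 8.** *Suppose $a$ is nonconstant. The closed convex cone $\mathcal C$ generated by all mixtures, with any number of anchors, equals $C(K;\mathbb R^n)$.*

*Proof.* Take one anchor contribution equal to $c$ and $N$ others equal to $(s-c)/N$. As $N\to\infty$, $B$ converges in $L^1$ to $ps+\xi c$, where $\xi=m_1'-p\in\{q,-p\}$. Since $A'$ is Lipschitz, $\mathcal C$ contains all mixtures over $s$ of

$$p\,h(s+u\cdot z)u-a(s+u\cdot z)\,\mathbb E[A'(ps+\xi c+M)\nabla M]. \tag{9}$$

**Gradient fields.** Average (9) at $c$ and $-c$, and let $c\to\infty$. The second term vanishes because $A'(\pm\infty)=\pm1/2$. Now scale $(u,s)$ by a factor tending to infinity and normalize. Since $h(\infty)>0$, we obtain all mixtures over $s$ of $\operatorname{sign}(s+u\cdot z)u$. These include all constant fields and all $\psi(u\cdot z)u$ with $\psi$ a nondecreasing polynomial.

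Next use (5) with a single anchor, $u=\delta e_i$, and $s$ uniform on $[S,S+1]$. As $S\to\infty$, the mixture tends to a constant field plus

$$-a(\infty)pq\,\delta A'(\delta z_i)e_i.$$

Remove the constant, divide by $\delta^2$, and let $\delta\to0$. This gives $-z_ie_i\in\mathcal C$. By Lemma 7(d), $\mathcal P_1\subset\mathcal C$.

**Removing the positivity constraint.** Suppose $\mathcal C$ is proper. By the Hahn–Banach and Riesz theorems, there is a nonzero vector measure $\nu$ on $K$ with $\langle G,\nu\rangle:=\int G\cdot d\nu\ge0$ for all $G\in\mathcal C$.

This measure annihilates $\mathcal P_1$. Thus the image of $u\cdot\nu$ under $z\mapsto u\cdot z$ has zero moments and vanishes. Consequently, $\nu$ annihilates $\psi(u\cdot z)u$ for every bounded Borel $\psi$.

Fix $u$. Pairing (9) with $\nu$ gives

$$\Lambda(s,c):=-\big\langle a(s+u\cdot z)\,\mathbb E[A'(ps+\xi c+M)\nabla M],\nu\big\rangle\ge0$$

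for almost every $(s,c)$. Locally uniformly in $y$,

$$\int_{-C}^CA'(y+\xi c)\,dc\longrightarrow\frac y{|\xi|}\qquad(C\to\infty).$$

Also, $\mathbb E[(ps+M)\nabla M]=p^2su+\nabla\mu_2/2$. Since $\nu$ annihilates both $a(s+u\cdot z)u$ and $\nabla\mu_2$, for almost every $s$ we obtain

$$\int_{\mathbb R}\Lambda(s,c)\,dc=-\tfrac12\mathbb E|\xi|^{-1}\,\big\langle[a(s+u\cdot z)-a(s)]\nabla\mu_2,\nu\big\rangle.$$

The weight has equal limits at $\pm\infty$. Therefore $\int_{-S}^S[a(s+y)-a(s)]\,ds\to0$ locally uniformly in $y$. The nonnegative function $\Lambda$ thus has total integral zero. By continuity in $c$, it vanishes for all $c$ and almost every $s$.

**Separating the gate from the loss.** Let $D$ bound $|M|$ over all masks and all $z\in K$. Fix such an $s>2D$. Define a signed measure $\zeta$ on $[-D,D]$ by

$$\int\phi\,d\zeta=\big\langle a(s+u\cdot z)\,\mathbb E[\phi(M)\nabla M],\nu\big\rangle,$$

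and put $H(y)=\int A''(ps+y+x)\,d\zeta(x)$. Differentiating $\Lambda=0$ in $c$ gives $H(qc)=H(-pc)$. Convolution with $A''$ is injective on finite measures, because its Fourier transform $\pi\omega/\sinh(\pi\omega)$ has no zeros.

If $p\ne q$, iterate the identity for $H$ in its expanding direction. Since $H$ is continuous and vanishes at infinity, $H=0$, and hence $\zeta=0$. If $p=q$, then $H$ is even. The translate of $\zeta$ by $s/2$ is therefore symmetric about zero. Its support lies in $(0,\infty)$, so again $\zeta=0$.

Taking $\phi(x)=lx^{l-1}$ yields

$$\langle a(s+u\cdot z)\nabla\mu_l,\nu\rangle=0\qquad\text{for almost every }s>2D.$$

Apply this with $\delta u$ in place of $u$. For $\chi\in C_c^\infty(0,\infty)$, define the smooth function $a_\chi(y)=\int\chi(s)a(s+y)\,ds$. For all small $\delta>0$, we get $\langle a_\chi(\delta u\cdot z)\nabla\mu_l,\nu\rangle=0$. Differentiating at $\delta=0$ gives

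$$a_\chi^{(j)}(0)\,\langle(u\cdot z)^j\nabla\mu_l,\nu\rangle=0.$$

A bounded, nonconstant, right-continuous function does not agree almost everywhere with a polynomial on $(0,\infty)$. For each $j$, some $\chi$ therefore has $a_\chi^{(j)}(0)\ne0$. Hence $\nu$ annihilates every $\mathcal P_l$, contradicting Lemma 7(c). ∎

### B.4 Three anchors and samples near the threshold

For FixMatch, all control samples can be placed near a single point. Let $b^\circ=(\kappa/3)(1,1,1)$.

**Lemma 9.** *Use the FixMatch rule, and fix any neighborhood of $(b,u)=(b^\circ,0)$. The closed convex cone $\mathcal C$ generated by mixtures supported in this neighborhood equals $C(K;\mathbb R^n)$.*

*Proof.* Shrink the neighborhood so that all weak-view logits are positive on $K$. Then

$$U_{u,b}=-\mathbf 1\{s+u\cdot z\ge\kappa\}\,\nabla\mathbb E\ell(B+M).$$

**A nonzero coefficient at every order.** For each $l\ge1$, there is a $b$ arbitrarily near $b^\circ$ with sum $\kappa$ and $c_l:=\mathbb E\ell^{(l)}(B)/l!\ne0$. To see this, set $b=b^\circ+(y,-y,0)$. The nonconstant terms of $c_l$ evaluate $\ell^{(l)}$ at $\kappa/3\pm y$ and $2\kappa/3\pm y$, with positive weights. Exactly one has a pole at $y=i\pi-\kappa/3$. Thus $c_l$ is a nonzero meromorphic function of $y$. Moreover, $c_1<0<c_2$ for every real $b$.

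**Choosing the gate profile.** Fix $u$, and let $[-D,D]$ be the range of $u\cdot z$. Let $\psi$ be a nonnegative, nondecreasing polynomial. Set $\rho=\psi'$ on $[-D,D]$, $\rho=\psi(-D)$ on $[-D-1,-D)$, and $\rho=0$ elsewhere.

For small $\delta>0$, mix the samples $(b-\delta ye_1,\delta u)$ with density $\rho$. Such a sample is selected exactly when $y\le u\cdot z$. By Taylor's theorem, uniformly on $K$, the mixture equals

$$-\sum_{\substack{i\ge0,\ j\ge1\\i+j\le l}}\delta^{i+j}c_{ij}\Big(\int_{-\infty}^{u\cdot z}y^i\rho(y)\,dy\Big)\nabla\mu_j+O(\delta^{l+1}), \tag{10}$$

where $c_{ij}=\mathbb E[(-m_1')^i\ell^{(i+j)}(B)]/(i!\,j!)$. Each integral is a polynomial in $u\cdot z$ on $K$. The only term outside $\mathcal P_{l-1}$ can therefore be the one with $(i,j)=(0,l)$. Removing the other terms, dividing by $\delta^l$, and taking the limit gives

$$\mathcal P_{l-1}\subset\mathcal C\quad\Longrightarrow\quad-c_l\,\psi(u\cdot z)\nabla\mu_l\in\mathcal C. \tag{11}$$

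**First order.** For $l=1$, (11) gives $\psi(u\cdot z)u\in\mathcal C$. Taking $\psi=1$ and both signs of $u$ gives all constant fields. We may thus drop the nonnegativity of $\psi$.

When $\psi=1$, all terms of (10) with $j=1$ are constant. Expanding to second order and removing them gives $-\nabla\mu_2\in\mathcal C$. For $u=e_i$, this field is $-2pz_ie_i$. Lemma 7(d) now gives $\mathcal P_1\subset\mathcal C$.

**Higher orders.** Suppose $l\ge2$ and $\mathcal P_{l-1}\subset\mathcal C$. Lemma 7(a) gives $\pm\nabla\mu_l\in\mathcal C$, so (11) holds for all nondecreasing polynomials. To extend it to all polynomials, it suffices to show that

$$\pm(u\cdot z)\nabla\mu_l\in\mathcal C.$$

For even $l$, (11) supplies one sign, and replacing $u$ by $-u$ supplies the other. For odd $l$, both follow from Lemma 7(b). Thus $\mathcal P_l\subset\mathcal C$, and Lemma 7(c) completes the proof. ∎

## C FROM VECTOR FIELDS TO TRAINING TRAJECTORIES

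### C.1 Finite control sets and the proof of Theorem 2

Extend $F$ continuously to $K'=[-R-1,R+1]^n$. Apply Lemma 8 or Lemma 9 on $K'$. This gives a finite sum of mixtures within $\varepsilon/4$ of $F$. Pad anchor vectors with zeros so that they have a common dimension $d_0$.

Now allow $\theta$ to vary near $\theta^*$. In each mixture, the logit remains a nonconstant affine function of the mixing variable. It meets the discontinuities of the rule at only finitely many values. The mixture's update is therefore continuous in $w$.

Approximate the integrals by Riemann sums with rational samples and weights. Along any convergent sequence of parameters $w$, these sums converge to the mixture at the limiting parameter, by dominated convergence. The convergence is consequently uniform on compact sets.

We obtain a neighborhood $\Theta$ of $\theta^*$ and finitely many control samples $x_i$, with weights $\rho_i>0$, such that

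$$\Big\|\sum_i\rho_i\,[V_{x_i}(\theta,z)]_z-F(z)\Big\|_\infty\le\varepsilon/2\qquad\text{on }\Theta\times K'. \tag{12}$$

Here $[\cdot]_z$ denotes the $z$-component. Give $x_i$ population mass $\gamma\rho_i/\lambda$.

For Theorem 2, put the remaining mass at the zero input. For each anchor, include the labeled samples $(2e_i,+1)$ and $(e_i,-1)$. The labeled loss is proportional to $\sum_i[\ell(2\theta_i)+\ell(-\theta_i)]$. It is strongly convex in $\theta$ on compact sets. Its minimizer is $\bar\theta\mathbf 1$, where $\bar\theta>0$ does not depend on $d_0$. Use this value of $\bar\theta$ in (12).

The control samples and the trajectory tolerance perturb the anchor flow by $O(\gamma+\eta)$. Hence, for a constant $C$,

$$\|\theta(t)-\theta^*\|\le C(e^{-t/C}+\gamma+\eta),\qquad\|z(t)\|\le\eta+C(\gamma+\eta)t.$$

Choose $T$ large, then $\gamma$ small, and finally $\eta$ small relative to $\gamma$. Before time $T$, we have $\|z\|_\infty\le\varepsilon$. Afterwards, the $\eta$-ball about $\theta(t)$ lies in $\Theta$. Equation (12) and uniform continuity of $F$ give (3).

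Conversely, simulating the rotating field in Appendix C.3 forces path length to grow linearly. Proposition 1 excludes this when $p=1$ or $a$ is constant. ∎

### C.2 Acute data and the proof of Theorem 3

We list only the positive samples. Each shares its mass equally with its negative, which has label $-1$. This does not change the dynamics, because $V_{-x}=V_x$. Here $\mathbf 1=(1,1,1)$.

| Group | Input | Total population mass |
|---|---|---|
| Labeled | $(\mathbf 1,0)$ | not applicable |
| Stabilizing | $(v,0)$, for the three permutations $v$ of $(3,3,-1)$ | $\alpha$, divided equally |
| Control | from Lemma 9 and (12), near $(\kappa\mathbf 1/(3\bar\theta),0)$ | $\gamma W/\lambda$, where $W=\sum_i\rho_i$ |
| Evaluation | $c(\mathbf 1/(3\bar\theta),e_1)$ | the remainder |

**The stable anchor state.** Define

$$\Psi(\theta)=\ell(\mathbf 1\cdot\theta)+\frac{\lambda\alpha}3\sum_v\mathbb E\ell(\theta\cdot(m'\odot v)).$$

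Masks retaining one coordinate contribute positive multiples of both $\ell(3\theta_i)$ and $\ell(-\theta_i)$. Thus $\Psi$ is coercive and strongly convex on compact sets. By symmetry, its minimizer is $\theta^*=\bar\theta\mathbf 1$.

Let $T_1$ be the time when the labeled-only flow from zero reaches $\kappa\mathbf 1$. Choose a rational $\alpha\in(0,\varepsilon/2)$ so small that $5\lambda\alpha T_1\le\kappa/400$ and $\mathbf 1\cdot\nabla\Psi(\kappa\mathbf 1)<0$. Then $\bar\theta>\kappa$.

**Acuteness.** Distinct stabilizing vectors have inner product $3$, and each has inner product $5$ with $\mathbf 1$. Choose the control neighborhood small enough that all listed samples have positive pairwise inner products. Also require every control sample to have norm at most $1$ and $|u\cdot z|\le\kappa/4$ on $K'$. Choose $c>0$ with $c(R+3)<\kappa$.

**Reaching the anchor state.** Let $\theta^\circ(t)$ follow the labeled-only flow until $T_1$, and the negative gradient flow of $\Psi$ afterwards. It moves along the diagonal from $0$ to $\theta^*$, converging exponentially.

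Work up to the first time that $z$ leaves $K$ or $\|\theta-\theta^\circ\|$ reaches $\kappa/100$. Until then, the evaluation sample is rejected. Before $T_1$, convexity of the labeled loss gives

$$\frac d{dt}\|\theta-\theta^\circ\|\le5\lambda\alpha+\gamma W+O(\eta).$$

The distance therefore remains below $\kappa/200$ when $\gamma W$ and $\eta$ are small. After $T_1$, every stabilizing sample has logit above $4\kappa$ and is selected. Strong convexity gives, for some $c_0>0$,

$$\frac d{dt}\|\theta-\theta^\circ\|\le-c_0\|\theta-\theta^\circ\|+\gamma W+O(\eta).$$

The distance never reaches $\kappa/100$, and

$$\|\theta(t)-\theta^*\|\le C_0(e^{-t/C_0}+\gamma W+\eta). \tag{13}$$

The constant $C_0$ depends only on $p,\kappa,\lambda,\alpha$. Choose $T,\gamma,\eta$ as in Appendix C.1, also requiring $\gamma W/\lambda<\varepsilon/2$. Only control samples update $z$, so part 1 follows.

**Correctness of the pseudo-labels.** The anchors stay within $\kappa/100$ of the nonnegative diagonal. All stabilizing and control logits therefore exceed $-\kappa/2$. None can be selected with a negative label. This proves part 2.

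**Pseudo-Labeling.** While all listed logits exceed $-\kappa$, its velocity is a nonnegative combination of the listed samples. The labeled sample has a positive coefficient. By acuteness, every listed logit strictly increases. All start at zero, so all are positive for $t>0$. This proves part 3. ∎

### C.3 Proof of Corollary 4

Take $K=[-3,3]^2$, put $y=z+e_1$, and let

$$F(z)=(-y_2,y_1)+(1-\|y\|^2)y.$$

Apply Theorem 3 with a much smaller tolerance $\varepsilon'$. At time $T$, $y$ is near $e_1$. The radial component of (3) makes the annulus $1/2\le\|y\|\le3/2$ invariant, so $z$ never leaves $K$. The angular velocity is $\gamma(1+O(\varepsilon'))$.

Taking $\Theta$ small makes the evaluation logit $c(y_1+O(\varepsilon'))$ after time $T$. All other samples are then classified correctly. Outside angular intervals of total length $O(\varepsilon')$, the error is zero when $y_1>0$ and at least $1-\varepsilon'$ when $y_1<0$. Each case occupies a fraction $1/2-O(\varepsilon')$ of every revolution. ∎

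### C.4 The two-layer pathway network

The network of Anonymous (2026) is

$$f(x)=\sum_j\big(a_j^+[\langle w_j^+,x_j^+\rangle]_+-a_j^-[\langle w_j^-,x_j^-\rangle]_+\big).$$

Encode our coordinate $x_j$ as the patch $|x_j|(1,1)$ in the channel given by its sign. Initialize paired channels equally, with $s_j:=\langle w_j,(1,1)\rangle=\sqrt2a_j>0$. Class symmetry preserves equality between channels. The logit is then $\beta\cdot x$, where $\beta_j=a_js_j$. Differentiation gives

$$\dot a_j=\tfrac12s_jV_j(\beta),\qquad\dot s_j=a_jV_j(\beta),\qquad\dot\beta_j=\sqrt2\,\beta_jV_j(\beta).$$

Let $F$ be continuous on a cube in the open positive orthant. Apply our construction to a continuous extension of $F_j(z)/(\sqrt2z_j)$. Start at $\beta=(\theta^*,z_0)$, with $z_0$ in that cube. Near $\theta^*$, the function $\Psi$ decreases outside an $O(\gamma)$ neighborhood of its minimizer. The anchors therefore remain in $\Theta$. With a sufficiently small tolerance in (12), equation (3) holds from time zero until $z$ leaves the cube.

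## D THE COMPUTATIONAL REDUCTION

Simulation of machines by differential equations is classical (see Branicky, 1995). We need a version with bounded local interactions and a fixed tolerance to errors.

**Changing one bit at a time.** Fix a halting polynomial-space machine for a PSPACE-complete language. Use a binary tape and instructions that write, move, branch on the scanned bit, or do nothing. A *node* is an instruction together with a head position. Possible transitions form a directed graph of bounded degree. Insert idle instructions to remove cycles of length at most two. Arrange that there is one accepting node and one rejecting node, both without successors.

Use one bit for each tape cell and one for each node. Initially, only the starting node is on. A node is *active* if it is on and all its predecessors are off. Issue the following commands:

- An active writing node commands its tape bit to take the written value.
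- An active node commands its appropriate successor to turn on, provided any required write is complete.
- A node is commanded to turn off if one of its successors is on.

Resolve conflicting commands arbitrarily; none arise along the computation. With one node on, the only commanded change is its unfinished write, or otherwise the activation of its successor. With both nodes on, the successor is inactive, and the only change turns off the old node. Thus exactly one bit is commanded to change at each step before halting.

The command for bit $j$ depends on a bounded set $N_j$ of other bits. Each bit belongs to boundedly many such sets. Complement the initially nonzero bits, so that the initial configuration is $0$. Let $n$ be the number of bits.

**A robust continuous system.** Take $K=[-2,2]^n$. Let $\iota:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-0.1,0.1]$, and zero outside $(-0.2,0.2)$. Let $G$ be continuous with $|G|\le1$ and $G(y)=v-y$ whenever $v\in\{0,1\}$ and $|y-v|\le0.3$. Define

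$$F_j(z)=G(z_j)+10\sum_v(c_j(v)-z_j)\prod_{i\in N_j}\iota(z_i-v_i).$$

The sum ranges over patterns $v\in\{0,1\}^{N_j}$ that issue a command $c_j(v)\in\{0,1\}$.

Consider a path with $\|\dot z-F(z)\|_\infty\le1/20$. Suppose it is within $0.2$ of a computation configuration $v$. Suppose also that the next step changes bit $j$ from $0$ to $1$; the other case is symmetric.

Until some coordinate comes within $0.2$ of its opposite value, only patterns agreeing with $v$ contribute. For $i\ne j$, the drift then points toward $v_i$, with magnitude at least $|z_i-v_i|$. These coordinates remain within $0.2$ of $v_i$, and come within $0.1$ in bounded time. Meanwhile, $z_j\ge-0.2$.

Once the other coordinates are within $0.1$, we have $\dot z_j\ge2-1-1/20$ as long as $z_j\le0.8$. Hence $z_j$ reaches $0.8$ in finite time. At that moment, the path is within $0.2$ of the next configuration. By induction, it follows the computation and eventually stays within $0.1$ of the halting configuration.

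**A polynomial-size dataset.** Each field $F_je_j$ involves only the coordinates $N_j\cup\{j\}$. Up to renaming coordinates, these fields belong to a fixed finite list. Let $\Delta$ bound the number of these coordinate sets containing any one bit.

For each field in the list, fix a rational control set from Lemma 9 and Appendix C.1, with error at most $1/(40\Delta)$. Copy these sets onto the required coordinates, sharing the three anchors. Their sum approximates $F$ within $1/40$ in every coordinate, on a neighborhood $\Theta$ independent of the input.

There are $O(n)$ samples, and $W=O(n)$. By (13), a constant $T$ and $\gamma=c_1/n$ suffice, for a small rational constant $c_1>0$. After rescaling time by $\gamma$, the preceding simulation applies. The local control sets are constants of the reduction, so the dataset can be written in polynomial time.

**Reading the answer.** Replace the evaluation group in Appendix C.2 by two groups of equal mass:

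$$c\big(\mathbf 1/(3\bar\theta),-2e_{\rm rej}\big)\ \text{ with label }+1,\qquad c\big(\mathbf 1/(3\bar\theta),-2e_{\rm acc}\big)\ \text{ with label }-1.$$

As before, include their negatives with opposite labels. Choose a rational $c<\kappa/8$, and replace $1/(3\bar\theta)$ by a sufficiently close fixed rational. FixMatch never selects either group. Their total mass exceeds $1-\varepsilon$, and their logits are arbitrarily close to $c(1-2z_{\rm rej})$ and $c(1-2z_{\rm acc})$.

On acceptance, both groups are eventually classified correctly. On rejection, both are eventually misclassified. The vector $(\theta^*,e_{\rm acc})$ separates the whole dataset.

All listed vectors still have positive pairwise inner products. By Appendix C.2, Pseudo-Labeling predicts $+1$ on each of them for all $t>0$. Its error is exactly the mass of the second evaluation group. This proves Theorem 5. ∎

## E VERIFICATION OF THE EXPLICIT CYCLE

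For $p=1/2$, a selected positive sample in two dimensions has updates $x_j[r(w\cdot x)+r(w_jx_j)]/4$. Since $\kappa=\log19$,

$$G_1=\frac{3\kappa}{128}\Big(3\big[\tfrac1{20}+\tfrac1{1+19^{3/4}}\big],\ 2\big[\tfrac1{20}+\tfrac1{1+19^{1/4}}\big]\Big),\qquad G_2=\frac{\kappa}{32}\Big(-1,\ 4\big[\tfrac1{20}+\tfrac1{362}\big]\Big).$$

These expressions give (4). In particular, $-\Gamma_{12}>\Gamma_{11}>0$ and $\Gamma_{21}>\Gamma_{22}>0$.

Choose the positive labeled sample $x_\ell$ to solve

$$r(w^\circ\cdot x_\ell)x_\ell=\delta w^\circ-\delta^2(G_1+G_2)/2.$$

The inverse function theorem gives a solution of norm $O(\delta)$. The labeled update then has Lipschitz constant $O(\delta^2)$, and the unlabeled update has norm $O(\delta^2)$. Weight decay brings every trajectory into an $O(\delta)$ neighborhood of $w^\circ$.

There, put $g_i=n_i\cdot(w-w^\circ)/\delta$ and use time $\delta t$. The dynamics become

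$$\dot g=-g+\tfrac12\Gamma\operatorname{sign}(g)+O(\delta),$$

where a zero coordinate permits any sign value in $[-1,1]$. The strict inequalities for $\Gamma$ make every half-axis a transversal counterclockwise crossing. Off the axes, $N=\Gamma_{21}|g_1|+|\Gamma_{12}||g_2|$ satisfies

$$\dot N=-N+\tfrac12\big(\Gamma_{21}\Gamma_{11}+|\Gamma_{12}|\Gamma_{22}\big)+O(\delta).$$

A trajectory starting away from $w^\circ$ therefore never reaches it, and $N$ is eventually bounded away from zero.

In the quadrant $(+,+)$, $\dot g_1$ is bounded above by a negative constant. In $(-,+)$, the same holds for $\dot g_2$. The opposite inequalities hold in the opposite quadrants. The trajectory consequently visits all four quadrants in order forever, while staying away from their common vertex. This proves Proposition 6. ∎
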